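# Limits of Parallelizing Bandits with Bounded Eluder Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel bandit algorithm should lose little against a sequential learner that makes the same number of queries. Chan et al. (2021) showed that, on a reward class of eluder dimension $d$, $P$ processors match the regret *bound* of sequential UCB up to a burn-in term of order $Pd$. We show that this cannot be strengthened to the regret of the *best* sequential learner, even with a fixed action set and Gaussian noise. On the classes we construct, coming within a constant factor of that learner requires a burn-in of $\tilde\Omega(Pd^2)$. If the burn-in is held at $\tilde O(Pd)$, the sequential regret must instead be multiplied by $\Omega(\sqrt P)$, for all $P$ up to nearly $d$. We show that this factor is tight up to a universal constant, by parallelizing an arbitrary sequential algorithm. For classes of linear dimension $d$, a burn-in of $O(Pd)$ suffices with no multiplicative loss.

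## 1 Introduction

In adaptive experimental design, waiting for measurements often costs more than making them. A laboratory that can run $P$ assays at once would like $T$ rounds of work to be worth $TP$ sequential experiments. The obstacle is that no experiment in a batch can depend on the outcome of another.

Chan et al. (2021) studied this question for bandits with general reward classes. Suppose that the class has eluder dimension $d$ and log-cardinality $\beta$, that mean rewards are bounded by $B$, and that the noise has scale $R\ge B$. Their Parallel UCB algorithm then has regret

$$\tilde O\big(BPd+R\sqrt{d\beta TP}\big).$$

The second term is the standard guarantee for sequential UCB after $TP$ queries. They conclude that the price of parallelism is a burn-in proportional to the eluder dimension, and that linearity is not needed for a perfect speed-up.

On a given class, however, the best sequential learner may do much better than the UCB guarantee. Write $\mathcal R^\star(T,P)$ for the minimax regret of the class with $P$ processors and $T$ rounds. We ask for which factors $a$ and burn-in coefficients $\kappa$ one always has

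$$\mathcal R^\star(T,P)\le a\cdot\mathcal R^\star(TP,1)+\kappa\cdot BP. \tag{1}$$

The natural strengthening of the result of Chan et al. would be $a=\tilde O(1)$ and $\kappa=\tilde O(d)$. We show that it is false. Our contributions are as follows.

- Our main result (Theorem 3) is a lower bound. Over classes with eluder dimension and log-cardinality at most $d$, inequality (1) forces
$$a\ \gtrsim\ \min\big\{\sqrt P,\ \tilde\Omega(d/\sqrt\kappa)\big\}.$$
For large $P$, a near-perfect speed-up therefore needs a burn-in quadratic in the eluder dimension.
- We convert any sequential algorithm into a parallel one with $a=O(\sqrt P)$ and $\kappa=O(\beta)$ (Theorem 1). At the burn-in of Chan et al., the optimal factor is thus $\Theta(\sqrt P)$ for all $P\le d/\operatorname{polylog}(d)$.
- For classes of linear dimension $d$, (1) holds with $a=1$ and $\kappa=4d$ (Proposition 2). So the eluder dimension cannot replace the linear dimension in this comparison.

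### 1.1 Related Work

Most analyses of batched or delayed stochastic bandits compare against a worst-case sequential rate. This includes work on multi-armed bandits (Perchet et al., 2016; Gao et al., 2019), Gaussian processes (Desautels et al., 2014) and linear contextual bandits (Han et al., 2020). For linear bandits with a fixed action set and loss-independent delays, Schlisselberg et al. (2026) obtain an additive penalty with no dimension dependence. The burn-in lower bounds of Han et al. (2020) and Chan et al. (2021) have order $P\sqrt d$ and use adversarial contexts. The bound of Wang et al. (2021) for linear MDPs is linear in $d$. We know of no earlier burn-in lower bound that is superlinear in the eluder dimension.

The closest result of the form (1) is the queueing reduction of Joulani et al. (2013). It loses only an additive term, proportional to the delay times the number of arms. That paper contrasts the additive cost of delay in stochastic problems with its multiplicative cost in adversarial ones. Proposition 2 is an elementary linear analogue of their reduction.

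Our lower bound borrows three ideas.

- Gavinsky et al. (2019) observed that weakly biased queries can cheaply produce a string correlated with a hidden one. Ben-David and Blais (2020) made such a string the address of a secret, in their approximate index function. We use a version of this function on a tree.
- We link many trees by pointer chasing (Nisan and Wigderson, 1993).
- We reduce the size of the class by soft covering (Wyner, 1975), using the doubly exponential concentration noted by Cuff (2016).

The new ingredients are a bound on the progress that one batch can make in a tree, and a perturbation that makes the eluder dimension much smaller than the number of rounds required. Li et al. (2022) gave earlier classes whose eluder dimension is far below their linear dimension.

Our simulation uses the block verification rule of Sun et al. (2025) for speculative decoding (Leviathan et al., 2023). Charging rejected blocks to information is familiar from protocol compression (Barak et al., 2013). Here the target distribution is unknown, and every query used to check a draft incurs regret.

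### 1.2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\varphi,\Phi$ for the standard normal density and distribution function. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $\tilde O,\tilde\Omega$ also hide polylogarithmic factors.

There is a finite action set $\mathcal X$ and a known class $\mathcal F$ of functions on it. An unknown $f\in\mathcal F$ generates the rewards. In round $t$ the learner picks $x_{t,1},\dots,x_{t,P}\in\mathcal X$, and only then observes $f(x_{t,p})+\xi_{t,p}$ for all $p\in[P]$. This is the model of Chan et al. with a single global context set.

**Assumption 1 (Gaussian Noise).** The $\xi_{t,p}$ are independent $\mathcal N(0,R^2)$ variables, with $R>0$ known.

**Assumption 2 (Bounded Functions).** $|f(x)|\le B$ for all $f\in\mathcal F$ and $x\in\mathcal X$.

Let $\Delta_f(x)=\max_{x'}f(x')-f(x)$. The expected regret of an algorithm $\mathcal A$ and the minimax regret are

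$$\mathcal R_{\mathcal A,f}(T,P)=\mathbb E\sum_{t=1}^T\sum_{p=1}^P\Delta_f(x_{t,p}),\qquad \mathcal R^\star(T,P)=\inf_{\mathcal A}\sup_{f\in\mathcal F}\mathcal R_{\mathcal A,f}(T,P).$$

Algorithms may be randomized. Sequential algorithms are those with $P=1$.

**Definition 1 (Eluder Dimension; Russo and Van Roy, 2013).** An action $x$ is *$\epsilon$-independent* of $x_1,\dots,x_n$ if some $f,f'\in\mathcal F$ satisfy $\sum_i(f(x_i)-f'(x_i))^2\le\epsilon^2$ and $|f(x)-f'(x)|>\epsilon$. The dimension $\dim_E(\mathcal F,\epsilon)$ is the greatest length of a sequence in which, for some $\epsilon'\ge\epsilon$, each action is $\epsilon'$-independent of those before it.

Our lower bound controls all scales at once, so we also write $\dim_E(\mathcal F)=\sup_{\epsilon>0}\dim_E(\mathcal F,\epsilon)$.

## 2 Parallelizing Arbitrary Sequential Algorithms

We begin with the guarantee that our lower bound will match. Let $\mathcal A$ be a sequential algorithm for horizon $TP$. Let $\mathcal G$ be a finite $\alpha$-cover of $\mathcal F$ in the sup norm, and put

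$$\Gamma=\log|\mathcal G|+\frac{TP\alpha^2}{2R^2}.$$

For a finite class one may take $\Gamma=\log|\mathcal F|$.

Rescale so that $R=1$, and draw the random seed of $\mathcal A$. For a history $h$ of actions and rewards, let $x(h)$ be the next action of $\mathcal A$. Let $\hat\mu(h)$ be the median of the posterior predictive law of the next reward, under the uniform prior on $\mathcal G$. For $P\ge4$, set $m=\lfloor\sqrt P\rfloor$ and $\rho=\sqrt{1-1/m}$.

> **Algorithm 1 (Draft and Verify).** Start with an empty simulated history $h$. In each round:
>
> 1. **Draft.** Draw independent $\zeta_1,\dots,\zeta_m\sim\mathcal N(0,1)$. Let $L$ be the first $s$ with $\sum_{i\le s}\zeta_i^2>2m$, or $L=m$ if there is none. Set $h_1=h$. For $s\le L$, put $x_s=x(h_s)$ and $\hat\mu_s=\hat\mu(h_s)$, and form $h_{s+1}$ by appending $(x_s,\hat\mu_s+\rho\zeta_s)$ to $h_s$.
> 2. **Query in parallel.** Play each of $x_1,\dots,x_L$ on $m$ processors, and let $Y_s$ be the average reward of group $s$. The other processors play $x_1$, and their rewards are discarded.
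> 3. **Weigh.** Put $G_s=(Y_s-\hat\mu_s)/\rho$, $p_s(u)=\varphi(u-G_s)$ and $w_0=1$. For $s\le L$, define
> $$W_s(u)=\mathbf 1\Big\{s<m,\ \sum_{i<s}\zeta_i^2+u^2\le2m\Big\}\cdot\min\Big\{1,\frac{w_{s-1}p_s(u)}{\varphi(u)}\Big\},$$
> and set $w_s=W_s(\zeta_s)$, $\bar w_s=\int W_s\varphi$ and $\nu_s=w_{s-1}p_s-W_s\varphi$.
> 4. **Verify.** For $s=L,L-1,\dots,1$ in turn, stop with probability $(w_{s-1}-\bar w_s)/(1-\bar w_s)$. Call the stopping index $\tau$. Draw $u$ with density proportional to $\nu_\tau$. The new $h$ is $h_\tau$ followed by $(x_\tau,\hat\mu_\tau+\rho u)$.

Step 4 is well defined because $\nu_s\ge0$, $\bar w_s\le w_{s-1}\le1$ and $\bar w_s<1$. The stopping probability at $s=1$ is one.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every sequential algorithm $\mathcal A$ there is a parallel algorithm $\mathcal A'$ such that, for every $f\in\mathcal F$,*

$$\mathcal R_{\mathcal A',f}(T,P)\ \lesssim\ \sqrt P\cdot\mathcal R_{\mathcal A,f}(TP,1)+BP\,\Gamma .$$

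*For $P\ge4$, one may take $\mathcal A'$ to be Algorithm 1.*

The proof is in Appendix A. Two comments help to interpret the bound.

- The factor $\sqrt P$ balances depth against precision. Averaging $m$ rewards per action lets us verify a draft of about $m$ steps, and this uses $m^2$ processors.
- The burn-in is $\tilde O(BPd)$ for $d=\dim_E(\mathcal F,\alpha)$ and $\alpha=R/\sqrt{TP}$. To see this, take a maximal sequence of successively $\alpha$-independent actions. It has at most $d$ terms, and two functions within $\alpha/\sqrt d$ at each term are within $\alpha$ everywhere. This gives a cover with $\Gamma\le d\log(1+2B\sqrt d/\alpha)+\frac12$.

## 3 Parallelizing over Linear Classes

With linear structure the multiplicative factor disappears, whatever the shape of the parameter set.

**Proposition 2.** *Let Assumptions 1 and 2 hold, and suppose that $\mathcal F$ spans a linear space of dimension $d$. For every sequential $\mathcal A$ there is a parallel $\mathcal A'$ such that, for every $f\in\mathcal F$,*

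$$\mathcal R_{\mathcal A',f}(T,P)\le\mathcal R_{\mathcal A,f}(TP,1)+4BPd.$$

*Proof.* Take $R=1$ and write $f(x)=x^\top\theta$, where the actions span $\mathbb R^d$. Choose $2d$ actions, with repetition, that maximize the determinant of $V=\sum_ix_ix_i^\top$.

Given any action $x$, put $V'=V+xx^\top$. The $2d+1$ leverages $v^\top V'^{-1}v$ of the vectors forming $V'$ sum to $d$. Deleting a vector multiplies the determinant by one minus its leverage. By maximality, $x$ has the least leverage, which is below $\frac12$. Hence $xx^\top\preceq V'/2$, that is, $xx^\top\preceq V$.

Spend $2d$ rounds playing each $x_i$ on all processors. Summing action times reward gives a statistic $U\sim\mathcal N(A\theta,A)$ with $A=PV$.

Whenever $xx^\top\preceq A$, such a statistic can be split. Take independent

$$y\sim\mathcal N(x^\top\theta,1),\qquad U'\sim\mathcal N\big((A-xx^\top)\theta,\ A-xx^\top\big).$$

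Then $U'+xy$ has the law of $U$ and is sufficient for $\theta$. So we can sample $(y,U')$ given $U'+xy=U$ without knowing $\theta$.

In each later round, split $P$ times to answer the next $P$ queries of $\mathcal A$. This is possible because their outer products sum to at most $PV$. Then play those $P$ actions and add the real action-weighted rewards to the remaining statistic. Given the simulated history, its law is again $\mathcal N(PV\theta,PV)$.

The actions played after round $2d$ therefore have the law of the actions of $\mathcal A$. The first $2d$ rounds cost at most $4BPd$. ∎

## 4 Parallel Regret Lower Bounds

We now show that Proposition 2 has no analogue for the eluder dimension. Throughout, $\Lambda=\log(dP)$.

**Theorem 3.** *There is a universal constant $C$ with the following property. Let $d\ge2$ and $P\ge1$ be integers, let $1\le\lambda\le\sqrt P$, and let $C\lambda\Lambda\le\beta\le d$. Put*

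$$B=1,\qquad R=\frac{\sqrt P}{\lambda},\qquad T_0=\frac{d\beta}{\lambda^2\Lambda}.$$

*There are a finite action set and a class $\mathcal F$ satisfying Assumption 2, with $\dim_E(\mathcal F)\le d$ and $\log|\mathcal F|\le\beta$, such that under Assumption 1:*

1. *One sequential algorithm $\mathcal A$ has $\mathcal R_{\mathcal A,f}(N,1)\lesssim PT_0/\lambda$ for every horizon $N$ and every $f\in\mathcal F$.*
2. *For every $T$, we have $\mathcal R^\star(T,P)\gtrsim P\min\{T,T_0\}$.*

Call a pair $a,\kappa\ge1$ *achievable* for $(d,\beta,P)$ if (1) holds for all $T,B,R$ and all classes with $\dim_E(\mathcal F)\le d$ and $\log|\mathcal F|\le\beta$.

**Corollary 1.** *For $2\le\beta\le d$, every achievable pair satisfies*

$$a\ \gtrsim\ \min\Big\{\sqrt P,\ \frac\beta\Lambda,\ \sqrt{\frac{d\beta}{\kappa\Lambda}}\Big\}. \tag{2}$$

*In particular, for $\beta=d$ and universal constants $c',C'>0$:*

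1. *If $a\le c'\min\{\sqrt P,d/\Lambda\}$, then $\kappa\gtrsim d^2/(a^2\Lambda)$.*
2. *If $C'd\le\kappa\le d^2/(P\Lambda)$, then the least achievable $a$ is $\Theta(\sqrt P)$.*

*Proof.* Let $\lambda$ be a small universal constant $c$ times the minimum in (2). If $\lambda<1$, then (2) follows from $a\ge1$. Otherwise Theorem 3 applies, and $T_0\ge\kappa/c^2$. At $T=\lceil T_0\rceil$, inequality (1) gives

$$PT_0\lesssim aPT_0/\lambda+c^2PT_0.$$

For $c$ small enough, this yields $a\gtrsim\lambda$. Item 1 rearranges (2). In item 2 the minimum in (2) is $\sqrt P$, and Theorem 1 gives the matching upper bound. ∎

These results can be read as follows.

- In the usual normalization $B=R=1$, take $\beta=d$ and $\lambda=\sqrt P$. The sequential regret is $\tilde O(d^2/\sqrt P)$ at all horizons. The parallel regret is $\tilde\Omega(d^2)$ for all $T\ge T_0$, so the gap persists as $T\to\infty$.
- For $P=d^{2/3}$, the parallel regret exceeds the sum of the sequential regret and the burn-in $Pd$ by a factor $\tilde\Omega(d^{1/3})$.
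- Since $T_0\le d^2$, allowing polylogarithmic factors of $T$ in $a$ or $\kappa$ does not rescue (1).
- The theorem is consistent with the bound of Chan et al. At $T=T_0$ their leading term $R\sqrt{d\beta TP}$ equals $PT_0\sqrt\Lambda$. On this class that term is nearly tight for parallel learners, while a sequential learner beats it by a factor of order $\lambda$.

### 4.1 The Construction

Set

$$H=\Big\lfloor\frac d{3000}\Big\rfloor,\quad b=\Big\lfloor\frac\beta{3000}\Big\rfloor,\quad k=\lceil1000\Lambda\rceil,\quad \sigma=\sqrt{\frac kH},\quad J=\Big\lfloor\frac b{\lambda k}\Big\rfloor,\quad r=\Big\lfloor\frac H{12\lambda}\Big\rfloor .$$

Let $\mathcal C\subset\{0,1\}^k$ be a maximal set with pairwise Hamming distances at least $k/4$. By Hoeffding's inequality, a ball of radius $k/4$ contains at most an $e^{-k/8}$ fraction of the cube, so $|\mathcal C|\ge e^{k/8}$. We call the elements of $\mathcal C$ *addresses*.

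For each stage $j\in[J]$ and address $\mathbf w$ there is a binary tree of depth $H$. Its internal nodes are sign strings $v$ of length less than $H$, and its leaves are strings $\ell\in\{\pm1\}^H$. The set $\mathcal X$ contains three kinds of actions:

- a *node action* $(j,\mathbf w,v)$ for each internal node of each tree;
- $k$ *pointer actions* $(j,\mathbf w,\ell,i)$, $i\in[k]$, for each leaf of each tree;
- a *terminal action* $(J+1,\mathbf w)$ for each address.

Fix a known address $\mathbf w_1$. An *instance* $\omega$ consists of addresses $\mathbf w_2,\dots,\mathbf w_{J+1}$ and a sign $z_x\in\{\pm1\}$ for every action $x$. A leaf $\ell$ of the tree $(j,\mathbf w)$ is *aligned* if

$$\sum_{i=1}^H\ell_i\,z_{(j,\mathbf w,\ell_{<i})}\ \ge\ \frac{\sigma H}2 .$$

The reward function of the instance is

$$f_\omega(x)=\sigma z_x+\begin{cases}4\sigma\,(\mathbf w_{j+1})_i&\text{if }x=(j,\mathbf w_j,\ell,i)\text{ and }\ell\text{ is aligned},\\[2pt] 1/2&\text{if }x=x^\star_\omega:=(J+1,\mathbf w_{J+1}),\\[2pt] 0&\text{otherwise.}\end{cases}$$

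We call the second summand the *bonus*. Finally, draw $M=\lceil e^{7b}\rceil$ independent uniform instances and let $\mathcal F=\{f_{\omega_1},\dots,f_{\omega_M}\}$.

Appendix B shows that this class works with positive probability. The argument has three parts.

First, a sequential learner walks down a tree, turning at each node according to a weak observation of its sign. It reaches an aligned leaf and reads the next address there. A parallel learner needs about $H/\lambda$ rounds per tree, because it must choose which nodes to query before knowing where the walk will turn.

Second, every suboptimal action has mean $O(\sigma)$. So $Jr$ rounds on those actions reveal too little to exploit the fact that the class has only $M$ members.

Third, the random signs separate the members of the class. The eluder dimension is then at most of order $\sigma^{-2}+\log|\mathcal X|+\log M\asymp H$. Thus the rounds needed for the $J$ stages add up, while the eluder dimension stays of the order of the depth of one tree.

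## 5 Conclusions

When a parallel learner is compared with the best sequential learner, linear dimension and eluder dimension behave differently. Linear dimension $d$ gives a perfect speed-up after $O(d)$ rounds. Eluder dimension $d$ can require $\tilde\Omega(d^2)$ rounds. With a burn-in of $\tilde O(d)$ rounds and $P\le d/\operatorname{polylog}(d)$, the worst-case loss is a factor $\Theta(\sqrt P)$.

We have not shown that a quadratic burn-in, or any burn-in polynomial in $d$, suffices for a constant factor. We have also not determined the best factor when $P\gg d$. Finally, our classes are random, and it would be interesting to know whether generalized linear models exhibit a similar gap.

## Appendix A Proofs for the Regret Upper Bound

Take $R=1$, fix $f$, and condition on the seed of $\mathcal A$. For a history $h$, put

$$g(h)=f(x(h))-\hat\mu(h),\qquad e(h)=\min\{g(h)^2,1\}.$$

Within a round, write $g_s=g(h_s)$. We have $Y_s=f(x_s)+\eta_s/\sqrt m$, where the $\eta_s$ are standard normal and independent of each other and of $\zeta$.

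Call an index $s\le L$ *regular* if

$$\sum_{i<s}g_i^2\le1\qquad\text{and}\qquad\max_{j<s}\Big|\sum_{i\le j}g_i\zeta_i\Big|\le1 .$$

The regular indices form an interval $\{1,\dots,S\}$ with $S\ge1$. Given $h$, the event $\{S\ge s\}$ depends only on $\zeta_1,\dots,\zeta_{s-1}$.

**Proof of Theorem 1.** If $P\le3$, play the action of $\mathcal A$ on every processor and pass it one of the rewards. This multiplies regret by at most three.

Now let $P\ge4$. The regret of one round of Algorithm 1 is at most

$$m\sum_{s\le S}\Delta_f(x_s)+2BP\,\mathbf 1\{S<L\}+(P-mL)\Delta_f(x_1).$$

Chebyshev's inequality for a $\chi^2_m$ variable gives $\mathbb P(L<m)\le2/m$. Since $P-m^2\le2m$, we get $\mathbb E[P-mL]\le4m$. The action $x_1$ is determined by $h$.

By Lemma 2, the expected regret of the round given $h$ is therefore at most

$$\mathbb E\sum_{s\le S}\psi(h_s)\ \le\ \frac1{c_0}\,\mathbb E\sum_{s\le L}w_{s-1}\psi(h_s),\qquad\text{where }\psi(h)=5m\,\Delta_f(x(h))+4BP\,e(h).$$

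Sum over the rounds, apply Lemmas 1 and 3, and average over the seed. The total regret is at most

$$c_0^{-1}\big(5\sqrt P\,\mathcal R_{\mathcal A,f}(TP,1)+20BP\Gamma\big).\qquad∎$$

### A.1 Exactness of the Simulation

Let $h_n^{\mathcal A}$ denote the history before step $n$ in a real run of $\mathcal A$ on $f$.

**Lemma 1.** *For every nonnegative function $\psi$ of histories,*

$$\sum_{\text{rounds}}\mathbb E\sum_{s\le L}w_{s-1}\psi(h_s)\ \le\ \mathbb E\sum_{n=1}^{TP}\psi(h_n^{\mathcal A}).$$

*Proof.* Fix a round and its starting history. Let $\mathcal H_s$ be generated by $\zeta_1,\dots,\zeta_{s-1}$ and $\eta_1,\dots,\eta_s$. We claim that on $\{L\ge s\}$,

$$\mathbb P(\tau\ge s\mid\mathcal H_s)=w_{s-1},\qquad\mathbb P(\tau=s\mid\mathcal H_s)=w_{s-1}-\bar w_s. \tag{3}$$

We use downward induction on $s$. First, $\mathbb P(\tau>s\mid\mathcal H_s,\zeta_s)=w_s$. If $L=s$ both sides vanish, and otherwise this follows from (3) at $s+1$. Averaging over $\zeta_s$ gives $\mathbb P(\tau>s\mid\mathcal H_s)=\bar w_s$. The stopping probability at $s$ is $\mathcal H_s$-measurable, so

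$$\mathbb P(\tau=s\mid\mathcal H_s)=(1-\bar w_s)\,\frac{w_{s-1}-\bar w_s}{1-\bar w_s}.$$

This proves (3). It follows that

$$\mathbb E\sum_{s\le L}w_{s-1}\psi(h_s)=\mathbb E\sum_{s\le\tau}\psi(h_s). \tag{4}$$

Let $u_1,\dots,u_\tau$ be the standardized rewards appended in the round, so that $u_i=\zeta_i$ for $i<\tau$. Let $q_i$ be the $\mathcal N(f(x_i),1/m)$ density. Since $\int\nu_s=w_{s-1}-\bar w_s$, (3) shows that on $\{\tau=s\}$ the sequence $(Y_i,u_i)_{i\le s}$ has density

$$\prod_{i\le s}q_i(Y_i)\cdot\prod_{i<s}\varphi(u_i)\cdot\nu_s(u_s). \tag{5}$$

Compare this with a forward process in which $u_i$ takes the place of $\zeta_i$. At step $i$, draw $Y_i\sim q_i$ and $u_i\sim p_i$. Continue with probability

$$\frac{W_i(u_i)\varphi(u_i)}{w_{i-1}p_i(u_i)}\in[0,1],$$

and otherwise end the block. The factors $w_i/w_{i-1}$ telescope, so a block of length $s$ again has density (5).

In the forward process the reward is $\hat\mu_i+\rho u_i$, which equals $Y_i$ plus independent $\mathcal N(0,\rho^2)$ noise. Given everything before step $i$, it has law $\mathcal N(f(x_i),1)$. Successive blocks therefore form a real run of $\mathcal A$.

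The first $T$ blocks contain at most $Tm\le TP$ steps. Summing (4) and using $\psi\ge0$ finishes the proof. ∎

### A.2 Acceptance of Regular Drafts

**Lemma 2.** *Fix the starting history of a round, and let $c_0=e^{-22}/2$. Then $\mathbb E[w_{s-1}\mid\zeta]\ge c_0$ whenever $s\le S$. Moreover, $\mathbb P(S<L)\le2\,\mathbb E\sum_{s\le S}e(h_s)$.*

*Proof.* Fix $\zeta$ and $s\le S$. Since $s\le L$, we have $\sum_{i<s}\zeta_i^2\le2m$. Unrolling the recursion for the weights gives

$$\log w_{s-1}=\min_{0\le j<s}\ \sum_{j<i<s}\big(G_i\zeta_i-G_i^2/2\big),\qquad G_i=\frac{g_i+\eta_i/\sqrt m}{\rho}.$$

By Kolmogorov's and Markov's inequalities, with probability at least $1-\frac29-\frac14>\frac12$,

$$\max_{j<s}\Big|\sum_{i\le j}\frac{\eta_i\zeta_i}{\sqrt m}\Big|\le3\qquad\text{and}\qquad\sum_{i<s}\frac{\eta_i^2}m\le4 .$$

On this event, regularity and $\rho^2\ge\frac12$ give $\log w_{s-1}\ge-\sqrt2\,(2+6)-10\ge-22$. This proves the first claim.

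For the second, let $\tilde g_i$ be $g_i$ clipped to $[-1,1]$, and put $V=\sum_{i\le S}\tilde g_i^2=\sum_{i\le S}e(h_i)$. If $S<L$, then $S+1$ is not regular. So either $V\ge1$ or $|\sum_{i\le S}\tilde g_i\zeta_i|>1$. The latter sum is a stopped martingale with second moment $\mathbb EV$. Each of the two events thus has probability at most $\mathbb EV$. ∎

### A.3 Prediction Error

**Lemma 3.** $\mathbb E\sum_{n=1}^{TP}e(h_n^{\mathcal A})\le5\Gamma$.

*Proof.* We use the standard redundancy bound for a Bayes mixture (Yang and Barron, 1999). Pick $f'\in\mathcal G$ within $\alpha$ of $f$. The mixture density of the run is at least $1/|\mathcal G|$ times its density under $f'$. Hence the KL divergence from the law under $f$ to the mixture is at most $\Gamma$.

By the chain rule, this divergence is the expected sum of the divergences from $\mathcal N(f(x(h)),1)$ to the predictive laws, over $h=h_n^{\mathcal A}$. Apply Pinsker's inequality to the half-line above the predictive median. Each term is at least

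$$2\big(\Phi(|g(h)|)-\tfrac12\big)^2\ \ge\ 2\big(\Phi(1)-\tfrac12\big)^2e(h)\ \ge\ e(h)/5.\qquad∎$$

## Appendix B Proofs for the Regret Lower Bound

Take $C$ large enough that $256\lambda k\le b\le H$, and let $Q=JrP$. The definitions in Section 4.1 give

$$\sigma\le\frac1{16},\qquad Jr\asymp T_0,\qquad \frac Jr\le\frac{24}k,\qquad \frac{\sigma^2Q}{R^2}\le\frac b{12},\qquad J\le d,\qquad Q\le d^2P. \tag{6}$$

Also $|\mathcal X|\le(J+1)2^k(k+1)2^H\le e^{2H}$ and $\log M\le8b$.

Every $x\ne x^\star_\omega$ has $|f_\omega(x)|\le5\sigma$, whereas $f_\omega(x^\star_\omega)\ge\frac12-\sigma$. All values lie in $[-\sigma,\frac12+\sigma]$. So $x^\star_\omega$ is optimal, and every other action has gap in $[\frac18,1]$.

**Proof of Theorem 3.** The conclusions of Lemmas 7 and 8 hold together with probability at least $\frac12$. Fix such a sample. Then $\dim_E(\mathcal F)\le1600H\le d$ and $\log|\mathcal F|\le8b\le\beta$.

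Part 1 follows from Lemma 4, because $JHR^2\le PT_0/\lambda$.

For part 2, take any parallel algorithm, extended arbitrarily to $Jr$ rounds if $T<Jr$. By Lemma 7, on some $f\in\mathcal F$ it avoids the optimal action for $Jr$ rounds with probability at least $\frac12$. Its regret on that $f$ is at least $P\min\{T,Jr\}/16$. ∎

### B.1 The Sequential Algorithm

**Lemma 4.** *One sequential algorithm has expected regret $O(JHR^2)$ on every instance and at every horizon.*

*Proof.* Let $n_0=\lceil R^2\rceil$, which is at most $2R^2$ since $R\ge1$. The algorithm makes repeated passes. A pass starts at address $\mathbf w_1$ and performs two steps at each stage $j\in[J]$.

*Walk.* Start at the root of the current tree. Play each visited node $n_0$ times, and move to the child given by the sign of the average reward.

Along this path, the products $\ell_iz_{(j,\mathbf w,\ell_{<i})}$ are independent signs with mean at least $2\Phi(\sigma)-1\ge3\sigma/4$. By Hoeffding's inequality, the leaf reached is aligned except with probability $e^{-\sigma^2H/32}=e^{-k/32}$.

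*Read.* Play each pointer action of that leaf $\lceil4R^2/\sigma^2\rceil$ times, and threshold each average at $2\sigma$. Move to the address nearest to the resulting string.

Suppose the current address is $\mathbf w_j$ and the leaf is aligned. Then the bits of $\mathbf w_{j+1}$ are misread independently, each with probability at most $\Phi(-2)<\frac1{16}$. Decoding fails only if at least $k/8$ bits are misread, which has probability at most $e^{-k/128}$.

These steps use $O(JHR^2)$ queries in total. They end at $\mathbf w_{J+1}$ with probability at least $1-2Je^{-k/128}\ge\frac12$.

The pass then plays the terminal action of its final address in groups of $n_0$, with averages $\bar y_1,\bar y_2,\dots$. It ends, and a new pass begins, if $D_n=\sum_{i\le n}(\bar y_i-\frac14)$ falls below $-2$. The increments of $D_n$ are Gaussian with variance at most one.

- If the action is optimal, their mean is at least $\frac3{16}$. Then $e^{-3D_n/8}$ is a supermartingale, so the pass ends with probability at most $e^{-3/4}<\frac12$. These plays incur no regret.
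- Otherwise their mean is at most $-\frac3{16}$. Then $\mathbb P(D_n\ge-2)\le e^{3/8-9n/512}$, so the pass ends after $O(1)$ groups in expectation.

Each pass has expected regret $O(JHR^2)$ and is the last one with probability at least $\frac14$. ∎

### B.2 Progress in One Tree

**Lemma 5.** *Give the internal nodes of a binary tree of depth $H$ independent uniform signs $z_v$. A query to $v$ returns a fresh $\mathcal N(\sigma z_v,R^2)$ sample. Suppose an algorithm makes $r$ rounds of at most $P$ queries and then names at most $rP$ leaves. The probability that it names an aligned leaf is at most $1/r+rPe^{-k/32}$.*

*Proof.* Condition on the algorithm's seed, and let $\mathcal T_t$ be the transcript of the first $t$ rounds. The likelihood factorizes over nodes, so the signs remain independent given $\mathcal T_t$. Put $\mu_{t,v}=\mathbb E[z_v\mid\mathcal T_t]$.

Fix $t$ and condition on $\mathcal T_{t-1}$. This determines the number $n_v$ of queries to each node in round $t$. The increments $\delta_v=\mu_{t,v}-\mu_{t-1,v}$ are independent and have mean zero.

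The mutual information between $z_v$ and its new samples is at most $n_v\sigma^2/(2R^2)$, their KL divergence from pure noise. By Pinsker's inequality,

$$\mathbb E\delta_v^2\le n_v\sigma^2/R^2 .$$

Define $K_v=0$ at leaves, and at internal nodes

$$K_v=\max\{K_{v+}+\delta_v,\ K_{v-}-\delta_v\}.$$

The value at the root is $K^{(t)}=\max_\ell\sum_i\ell_i\delta_{\ell_{<i}}$. The square of a maximum of two numbers is at most the sum of their squares. Also, $\delta_v$ is centered and independent of $K_{v+}$ and $K_{v-}$. Therefore

$$\mathbb EK_v^2\le\mathbb EK_{v+}^2+\mathbb EK_{v-}^2+2\,\mathbb E\delta_v^2 .$$

Iterating over the tree gives

$$\mathbb E\big[(K^{(t)})^2\mid\mathcal T_{t-1}\big]\le2\sigma^2P/R^2=2\sigma^2\lambda^2=:\gamma^2 .$$

So each $K^{(t)}$ has conditional mean at most $\gamma$ and conditional variance at most $\gamma^2$. Chebyshev's inequality for martingales shows that $\sum_{t\le r}K^{(t)}\le2r\gamma$ except with probability $1/r$. The choice of $r$ gives $2r\gamma\le\sigma H/4$.

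Since $\mu_{0,v}=0$, on this $\mathcal T_r$-measurable event every leaf satisfies $\sum_i\ell_i\mu_{r,\ell_{<i}}\le\sigma H/4$. Given $\mathcal T_r$, the named leaves are fixed and the signs are independent. By Hoeffding's inequality, each named leaf is then aligned with probability at most $e^{-\sigma^2H/32}=e^{-k/32}$. ∎

### B.3 Chaining the Trees

**Lemma 6.** *If $\omega$ is uniform, any parallel algorithm plays $x^\star_\omega$ during the first $Jr$ rounds with probability at most $\frac18$.*

*Proof.* Divide the rounds into $J$ epochs of length $r$. Consider a *delayed* environment in which the stage-$j$ bonus is withheld during epochs $1,\dots,j$, and the terminal bonus is always withheld. In this environment, define the following events.

- $E_j$, for $2\le j\le J+1$: an action with stage $j$ and address $\mathbf w_j$ is played during epochs $1,\dots,j-1$. Put $E_1=\emptyset$.
- $F_j$, for $j\in[J]$: $E_j$ does not occur, and a pointer action of an aligned leaf of the tree $(j,\mathbf w_j)$ is played in epoch $j$.

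The bonuses paid in the first $j-1$ epochs depend only on the signs and on $\mathbf w_1,\dots,\mathbf w_{j-1}$. The actions in those epochs are therefore independent of $\mathbf w_j$. Hence $\mathbb P(E_j)\le Q/|\mathcal C|\le Qe^{-k/8}$.

Through epoch $j$, the node signs of the tree $(j,\mathbf w_j)$ affect only the rewards of its own node actions. Condition on all addresses and all other signs. We can simulate the first $j-1$ epochs without querying this tree, giving up if $E_j$ occurs. We then simulate epoch $j$ with $r$ rounds of queries to the tree, and name its leaves whose pointer actions were played. Lemma 5 gives $\mathbb P(F_j)\le1/r+rPe^{-k/32}$.

By (6) and $k\ge1000\log(dP)$, the probability that any of these events occurs is at most

$$JQe^{-k/8}+J/r+Qe^{-k/32}\le\tfrac18 .$$

Run the real and delayed environments with the same instance, seed and noise. If none of the events occurs, the delayed run never plays an action whose bonus is being withheld. The two runs then coincide, and neither plays $x^\star_\omega$. ∎

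### B.4 Passing to a Small Class

An algorithm may depend on the sampled class, so we need one event that handles all algorithms at once.

**Lemma 7.** *With probability at least $\frac34$ over $\omega_1,\dots,\omega_M$, every parallel algorithm satisfies*

$$\frac1M\sum_{i=1}^M\mathbb P_{\omega_i}\big(x^\star_{\omega_i}\text{ is not played in the first }Jr\text{ rounds}\big)\ \ge\ \frac12 .$$

*Proof.* A transcript is a pair $(\mathbf x,\mathbf y)\in\mathcal X^Q\times\mathbb R^Q$. Under $\omega$, its density is $\pi\varphi_0Z_\omega$. Here $\pi(\mathbf x,\mathbf y)\in[0,1]$ is the product of the algorithm's action probabilities, $\varphi_0$ is the $\mathcal N(0,R^2I_Q)$ density, and

$$Z_\omega=\exp\Big(R^{-2}\sum_n\big(f_\omega(x_n)y_n-f_\omega(x_n)^2/2\big)\Big).$$

The product $\pi\varphi_0$ is the probability density of the transcript under pure noise. Define

$$A_\omega=\mathbf 1\{x^\star_\omega\notin\mathbf x\}\min\{Z_\omega,e^{3b}\},\qquad\bar A=\mathbb E_\omega A_\omega ,$$

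where $\omega$ is uniform. These functions do not depend on the algorithm.

Call a transcript *deficient* if $\frac1M\sum_iA_{\omega_i}<\bar A-\frac18$. By Hoeffding's inequality, a fixed transcript is deficient with probability at most $\exp(-Me^{-6b}/32)\le\exp(-e^b/32)$. Put

$$D=e^{3b}\sum_{\mathbf x}\int\mathbf 1\{(\mathbf x,\mathbf y)\text{ is deficient}\}\,\varphi_0(\mathbf y)\,d\mathbf y .$$

Since $e^b\ge(dP)^{1000}$ and $3b+2HQ\le5d^3P$,

$$\mathbb ED\le\exp(3b+2HQ-e^b/32)\le\tfrac1{32}.$$

Thus $D\le\frac18$ with probability at least $\frac34$. Fix such a sample and any algorithm. Using $\pi\le1$ and $\bar A\le e^{3b}$, the average in the lemma is at least

$$\sum_{\mathbf x}\int\pi\varphi_0\,\frac1M\sum_iA_{\omega_i}\ \ge\ \sum_{\mathbf x}\int\pi\varphi_0\bar A-\frac18-D\ \ge\ \mathbb E_\omega\mathbb P_\omega\big(x^\star_\omega\notin\mathbf x,\ Z_\omega\le e^{3b}\big)-\frac14 .$$

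It remains to bound the last probability. Under $\mathbb P_\omega$, let $\xi_n=y_n-f_\omega(x_n)$. The exponential martingale

$$Z'=\exp\Big(R^{-2}\sum_n\big(f_\omega(x_n)\xi_n-f_\omega(x_n)^2/2\big)\Big)$$

has mean one, and $Z_\omega=Z'\exp(R^{-2}\sum_nf_\omega(x_n)^2)$.

If $x^\star_\omega\notin\mathbf x$, then (6) gives $Z_\omega\le Z'e^{25b/12}$. In that case $Z_\omega>e^{3b}$ implies $Z'>8$, which has probability at most $\frac18$. Lemma 6, applied to the fixed algorithm and a fresh uniform $\omega$, now bounds the average below by $\frac78-\frac18-\frac14=\frac12$. ∎

### B.5 Bounding the Eluder Dimension

**Lemma 8.** *With probability at least $\frac34$, $\dim_E(\mathcal F)<1600H$.*

*Proof.* Let $n=160H$. Consider the following property of the sample.

> (∗) For every set of $n$ actions and every forest with $n$ edges on the vertex set $[M]$, some edge joins two instances whose signs differ on more than $n/4$ of these actions.

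Fix the actions and the forest. Since a forest has no cycles, the coordinatewise products of the sign vectors at the ends of its edges are independent and uniform. Each edge has at most $n/4$ disagreements with probability at most $e^{-n/8}$. So (∗) fails with probability at most

$$|\mathcal X|^nM^{2n}e^{-n^2/8}\le\exp\big(n(2H+16H-20H)\big)\le\tfrac14 .$$

Assume (∗). Suppose that, for some $\epsilon>0$, each of $x_1,\dots,x_{10n}$ is $\epsilon$-independent of its predecessors. These actions are distinct, and $\epsilon<1$ because any two rewards differ by less than one. For each $s$, choose a pair of sampled instances that witnesses the independence of $x_s$, and view it as an edge on $[M]$.

At any action, distinct possible values differ by at least $2\sigma$, and the value determines the sign $z_x$. So for every $s>n$, the pair for $s$ has different signs on at most

$$\epsilon^2/(4\sigma^2)\le H/4\le n/4$$

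of the actions $x_1,\dots,x_n$. To contradict (∗), it suffices to find $n$ of these $9n$ edges that form a forest.

Give each instance a *label* at each action, as follows.

- If $\epsilon<6\sigma$, the label of $\omega$ at $x$ is $f_\omega(x)$. Different labels give a reward difference of at least $2\sigma>\epsilon/3$.
- If $\epsilon\ge6\sigma$, the label is $\mathbf 1\{x=x^\star_\omega\}$. Equal labels give a reward difference of at most $6\sigma\le\epsilon$. Different labels give a difference of at least $\frac12-2\sigma\ge\frac38>\epsilon/3$.

In both cases, the pair for $s$ has different labels at $x_s$. It has different labels at no more than eight earlier actions, because its squared differences on those actions sum to at most $\epsilon^2$.

Color the indices $n+1,\dots,10n$ greedily with nine colors. When coloring $s$, avoid the colors of the earlier indices at whose actions its pair has different labels. Some color class has at least $n$ indices. Within it, each pair has different labels at its own action and equal labels at all earlier actions of the class.

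Suppose the edges of this class contain a cycle, counting a repeated edge as a cycle. Let $s$ be the least index on it. All other edges of the cycle join instances with equal labels at $x_s$. The two ends of the edge for $s$ then have equal labels at $x_s$ as well, which is impossible.

These edges therefore form a forest, contradicting (∗). ∎
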